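# THE COST OF LIMITED MEMORY IN MULTIVARIATE ADAPTIVE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

For a linear response in $R^p$ with an unknown orthogonal Jacobian and standard normal errors, Wei's adaptive procedure stores a $p\times p$ matrix and has cost asymptotic to $p\log n$. We consider translation equivariant procedures that run in stages of doubling length and pass on only their mean level and $M$ bits. For $p\log p\le M\le p^2$, their minimax cost is shown to be $(p^3/M)\log n$, up to a power of $\log(2+p^2/M)$. The lower bound also covers equivariant recursions with an $M$-bit state. In particular, cost of order $p\log n$ requires of order $p^2$ bits.

*Key words and phrases.* Adaptive stochastic approximation, unknown Jacobian, memory, lower bound.

## 1. Introduction.

Suppose that levels $X_1,X_2,\dots$ in $R^p$ are chosen sequentially and produce the responses

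$$Y_n=f(X_n)+\varepsilon_n,\tag{1.1}$$

where the errors are i.i.d. with mean zero and covariance matrix $\Sigma$. The aim is to stay near the root $\theta$ of $f$, and performance is measured by the cost

$$K_n=\sum_{t=1}^n\|X_t-\theta\|^2 .$$

When $p=1$, Lai and Robbins (1979) showed how to combine the recursion of Robbins and Monro (1951) with a slope estimate so that the cost is asymptotically the same as if the slope were known. Wei (1987), building on Venter (1967) and Nevelson and Hasminskii (1973), obtained the multivariate result. His scheme has the form

$$X_{n+1}=X_n-n^{-1}A_nY_n,\tag{1.2}$$

with $A_n^{-1}$ a finite difference estimate of the Jacobian $B$ of $f$ at $\theta$. His Theorem 2 gives

$$K_n/\log n\to\operatorname{tr}B^{-1}\Sigma(B^{-1})'\quad\text{a.s.}\tag{1.3}$$

It applies to every nonsingular linear $f$, so the direction in which to correct the level need not be known.

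The scheme keeps an estimate of all $p^2$ entries of $B$ throughout the experiment. We ask how much of this can be discarded. The averaging method of Polyak and Juditsky (1992) estimates $\theta$ efficiently without a matrix, but it presupposes a stable direction of correction. To isolate the effect of not knowing that direction, we take $p\ge2$ and

$$f(x)=B(x-\theta),\qquad B\text{ orthogonal},\qquad \varepsilon_n\sim N(0,I).\tag{1.4}$$

These functions satisfy Wei's assumptions, and the limit in (1.3) is $p$.

A definition of memory must exempt the level itself, which has to be held with accuracy $n^{-1/2}$. It must also prevent information from being read off the digits of the level. We therefore let a procedure prescribe only displacements, as (1.2) does. Call the times $2^j\le t<2^{j+1}$ *stage* $j$. Let $Z_{j+1}$ be the mean of the levels used in stage $j$, and let $Z_0$ be fixed.

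- A *staged procedure with $M$ bits* enters stage $j$ with a message $S_j\in\{0,1\}^M$. Within the stage, $X_t-Z_j$ is a function of $t$, $S_j$ and the earlier responses of that stage. The message $S_{j+1}$ is a function of $j$, $S_j$ and the responses of stage $j$. Working storage within a stage is unrestricted.
- A *recursive procedure with $M$ bits* starts from a fixed $X_1$ and has a state $S_t\in\{0,1\}^M$ at each time. Both $X_{t+1}-X_t$ and $S_{t+1}$ are functions of $(t,S_t,Y_t)$. This includes (1.2) whenever $A_n$ is computed from such a state.

In both cases the initial message is fixed. The functions are arbitrary Borel functions and may depend on an independent random seed.

Let $\mathscr C(p,M)$ be the infimum of the numbers $\gamma$ for which some staged procedure with $M$ bits has $\limsup K_n/\log n\le\gamma$ a.s. for every $B$ and $\theta$ in (1.4). Put

$$\lambda=2+\frac{p^2}{M+p\log p}.$$

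We shall prove that, with absolute constants $c,C>0$,

$$c\,p\lambda(\log\lambda)^{-3}\le\mathscr C(p,M)\le C\,p\lambda(\log\lambda)^3 .\tag{1.5}$$

The lower bound holds for recursive procedures too. Thus, as $p\to\infty$, $\mathscr C(p,M)=O(p)$ if and only if $\liminf M/p^2>0$. With $M=p^{1+a}$ bits, $0\le a\le1$, the best coefficient is $p^{2-a+o(1)}$.

The closest analogue of (1.5) that we know is the tradeoff between advice and evaluations in inverting a permutation, due to Hellman (1980) and Yao (1990). From the later literature on advice we borrow the device of solving many instances at once and guessing the advice [Aaronson (2005); Chung, Guo, Liu and Qian (2020)]. That an orthogonal system is hard to solve without products by the transpose is familiar for Krylov methods [Nachtigal, Reddy and Trefethen (1992)]. Dereziński, Epperly and Meyer (2026) give a lower bound for general algorithms. These results on linear systems involve neither side information nor noise. Here the charge is for the size of the queries rather than their number, so a procedure may probe all $p$ directions weakly. This is the main difficulty in our lower bound.

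Memory lower bounds are also known for regression with random design [Sharan, Sidford and Valiant (2019)] and for convex optimization and feasibility [Marsden, Sharan, Sidford and Valiant (2022); Menart, Nikolov and Shamir (2026); Yu and Blanchard (2026)]. They concern other observation models, and we know of no earlier bound relating memory to the coefficient in (1.3).

Section 2 treats a single orthogonal system with side information. Section 3 collects the lemmas needed for the upper bound. Section 4 describes a staged procedure and proves both halves of (1.5).

Below, $c$ and $C$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_q$ is the $\ell^q$ norm of the singular values, and $\langle G,B\rangle=\operatorname{tr}G'B$. The orthogonal projection on a subspace $V$ is $\Pi_V$.

## 2. Solving an orthogonal system with side information.

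Let $B$ have the Haar distribution on the orthogonal group $O(p)$. A *noisy query* $d\in R^p$ returns $Bd+\varepsilon$, with a fresh $N(0,I)$ error, and has *energy* $\|d\|^2$. An *exact query* $w$ returns $Bw$.

Let the *advice* $a$ be a random variable, arbitrarily dependent on $B$, with at most $e^H$ values. Let $y\sim N(0,I)$ be independent of $(B,a)$. An *inverter* receives $(a,y)$, makes finitely many adaptive noisy queries of total energy at most $\mathcal E$, and returns a vector $x$.

**THEOREM 1.** *There is an absolute constant $c_1>0$ such that, if $p\le H\le c_1p^2$ and an inverter satisfies $P[\|Bx-y\|^2\le p/16]\ge1/32$, then*

$$\mathcal E\ge\frac{c\,p^3}{H\log^2(p^2/H)}.\tag{2.1}$$

The proof uses three lemmas. The first is Macaev's theorem on triangular truncation; see Gohberg and Krein (1970), Chapter III.

**LEMMA 1.** *For $1<q\le2$, the map that sets the entries of a square matrix below the diagonal equal to zero has norm at most $C/(q-1)$ with respect to $\|\cdot\|_q$, in every dimension.*

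The second lemma replaces adaptive noisy queries by one nonadaptive observation and a few exact queries. We write $W$ for a $p\times p$ matrix of independent standard normal variables.

**LEMMA 2.** *Let $s>0$ and $G=sB+s^{1/2}W$. The answers to a finite adaptive sequence of noisy queries of total energy at most $\mathcal E$ can be generated, with the correct joint law for every $B$, from $G$, independent randomization and at most $\mathcal E/s$ exact queries.*

PROOF. For a nonnegative definite $\Omega$, call a matrix distributed as $B\Omega+W\Omega^{1/2}$ an $\Omega$-observation. Suppose that $dd'\le\Omega$, and that $Y\sim N(Bd,I)$ is independent of an $(\Omega-dd')$-observation $G_1$. Then $Yd'+G_1$ is an $\Omega$-observation. It is sufficient for $B$, since the likelihood ratio against $B=0$ is

$$\exp\{\langle Yd'+G_1,B\rangle-\tfrac12\operatorname{tr}B\Omega B'\}.$$

Hence the pair $(Y,G_1)$ can be generated from an $\Omega$-observation without knowing $B$.

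We maintain a matrix $\Omega$, an $\Omega$-observation (conditionally on $B$ and the answers so far), and exact knowledge of $B$ on $\ker\Omega$. Initially $\Omega=sI$. A query $d$ is answered in pieces. If $Y^{(i)}$ answers $\alpha_i^{1/2}d$ and $\sum\alpha_i=1$, then $\sum\alpha_i^{1/2}Y^{(i)}$ answers $d$.

To produce a piece, let $d_1$ be the projection of $d$ on the range of $\Omega$. Let $\alpha$ be the largest number, not exceeding the fraction still outstanding, with $\alpha d_1d_1'\le\Omega$. Generate the answer to $\alpha^{1/2}d_1$, add the known vector $\alpha^{1/2}B(d-d_1)$, and replace $\Omega$ by $\Omega-\alpha d_1d_1'$.

The kernel either stays the same or gains one dimension. In the latter case we make one exact query. The kernel must grow if $d$ is not yet finished, so the process terminates. Finally, $s\dim\ker\Omega\le\operatorname{tr}(sI-\Omega)\le\mathcal E$ at all times. □

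Given $G$, the matrix $B$ has Haar density proportional to $e^{\langle G,B\rangle}$. The third lemma shows that under such a law the answers to exact queries cannot be steered toward a given subspace.

**LEMMA 3.** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. Let $V$ be a subspace of dimension $k$, let $1\le k\le r\le c_0p$, and let $G$ be a fixed matrix with $\|G\|\log(p/k)\le c_0p$. Let $B$ have Haar density proportional to $e^{\langle G,B\rangle}$. Let $w_1,\dots,w_r$ be orthonormal, each $w_t$ being a function of $Bw_1,\dots,Bw_{t-1}$. Then*

$$P\Big[\sum_{t=1}^r\|\Pi_VBw_t\|^2\ge k/2\Big]\le2e^{-kp/32}.$$

PROOF. We first construct, under a reference probability $P_0$, two coupled sequences of answers $b_t$ and $\tilde b_t$. The queries will be driven by the first sequence, while the likelihood will be evaluated at the second.

Put $V_0=V$. Suppose that $V_{t-1}$ has dimension $k+t-1$ and contains the two orthonormal systems $(b_i)_{i<t}$ and $(\tilde b_i)_{i<t}$. Let $N_{t-1}$ and $\tilde N_{t-1}$ be their orthogonal complements within $V_{t-1}$; both have dimension $k$. Given the past, draw independently

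- uniform unit vectors $u_t\in V_{t-1}^\perp$, $v_t\in N_{t-1}$ and $\tilde v_t\in\tilde N_{t-1}$;
- variables $\beta_t$ and $\tilde\beta_t$ with the beta law of parameters $k/2$ and $(p-t+1-k)/2$.

Set

$$b_t=(1-\beta_t)^{1/2}u_t+\beta_t^{1/2}v_t,\qquad \tilde b_t=(1-\tilde\beta_t)^{1/2}u_t+\tilde\beta_t^{1/2}\tilde v_t,$$

and $V_t=V_{t-1}\oplus\operatorname{span}(u_t)$. Given the whole past, $b_t$ is a uniform unit vector orthogonal to $b_1,\dots,b_{t-1}$, and the corresponding statement holds for $\tilde b_t$. Let $w_t$ be computed from $b_1,\dots,b_{t-1}$ by the given rule.

For $p\times t$ matrices $w,b$ with orthonormal columns, let $\Phi(w,b)$ be the mean of the density of $B$ under the Haar measure conditioned on $Bw=b$. Write $\Phi_t$ and $\tilde\Phi_t$ for its values at the first $t$ columns of $(w,b)$ and of $(w,\tilde b)$. Whatever the next query is, averaging $\Phi$ over a uniform next answer returns its previous value. So both sequences are $P_0$-martingales with mean 1. Moreover, $\Phi_t$ is the density of the true law of the first $t$ answers with respect to their $P_0$-law.

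Let $\tau$ be the first $t$ with $\beta_1+\dots+\beta_t\ge k/2$. Since $V_t=V+\operatorname{span}(b_1,\dots,b_t)$ a.s., the variable $\beta_t$ is a function of $b_1,\dots,b_t$, and $\tau$ is a stopping time of the answers. Also $\|\Pi_Vb_t\|^2\le\beta_t$. It therefore suffices to bound $P[\tau\le r]$.

The event $F=\{\sum_1^r\tilde\beta_t\le k\}$ is independent of $(b_t)$. As $E_0\tilde\beta_t\le2k/p$, it has probability at least $1/2$. Thus

$$P[\tau\le r]=E_0[\Phi_\tau;\tau\le r]\le2E_0[\Phi_\tau;\tau\le r,F].\tag{2.2}$$

We next compare $\Phi_\tau$ with $\tilde\Phi_\tau$ on the last event. Let $b,\tilde b,u$ be the matrices of the first $\tau$ vectors, and let $D=b-u$. Then $\|D\|\le2$ and

$$\|D\|_2^2\le2\sum_1^\tau\beta_t\le k+2\le4k,$$

so that $\|D'D\|_q\le4k^{1/q}$. The matrix $T=u'b-I$ is upper triangular, and $T+T'=-D'D$. Hence $-T$ is the upper triangular part of $D'D$ with the diagonal halved. Passing to the diagonal does not increase $\|\cdot\|_q$. By Hölder's inequality and Lemma 1 with $q=1+1/\log(p/k)$,

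$$\|T\|_1\le p^{1-1/q}\|T\|_q\le\frac{Ck}{q-1}(p/k)^{1-1/q}\le Ck\log(p/k).$$

Since $D=uT+\Pi_Vb$ and $\|\Pi_Vb\|_1\le k$, a bound of the same form holds for $\|b-u\|_1$. On $F$ it holds for $\|\tilde b-u\|_1$ by the same argument.

Take an orthogonal matrix $O$ that satisfies $O\tilde b=b$, maps $\tilde N_\tau$ onto $N_\tau$, and is the identity on $V_\tau^\perp$. Then

$$\|O-I\|_1\le\|b-\tilde b\|_1+2k\le Ck\log(p/k).$$

Left multiplication by $O$ carries the conditioned Haar measure on $\{Bw=\tilde b\}$ to that on $\{Bw=b\}$. It changes $\langle G,B\rangle$ by at most $\|G\|\,\|O-I\|_1$. Consequently

$$\Phi_\tau\le e^{Cc_0kp}\,\tilde\Phi_\tau\quad\text{on }\{\tau\le r\}\cap F.\tag{2.3}$$

Finally, the moments of $\beta_t$ are at most those of a gamma variable with shape $k/2$ and scale $4/p$. Hence $E_0e^{p\beta_t/8}\le2^{k/2}$. Because $\beta_t$ is independent of the past and $\tilde b_t$ together,

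$$\tilde\Phi_t\,2^{-kt/2}\exp\Big(\frac p8\sum_{i=1}^t\beta_i\Big)$$

is a supermartingale starting at 1. Optional stopping gives

$$E_0[\tilde\Phi_\tau;\tau\le r]\le2^{kr/2}e^{-kp/16}.\tag{2.4}$$

For small $c_0$, the lemma follows from (2.2)–(2.4). □

PROOF OF THEOREM 1. Let

$$k=\lceil128H/p\rceil,\qquad r=\lfloor c_0p\rfloor,\qquad s=\frac{c_0^2\,p}{16\log^2(p/k)}.$$

We have $p\ge1/c_1$ and $k\le129c_1p$. Choose $c_1$ so small that $p>256$, $k\le c_0p/2$ and $4e^{-p/32}\le32^{-k}$. It is enough to derive a contradiction from $\mathcal E\le c_0ps/(2k)$.

Run the inverter on $k$ independent targets $y_1,\dots,y_k$ with the same $(B,a)$. By Jensen's inequality, all runs succeed with probability at least $32^{-k}$. Simulate their noisy queries together by Lemma 2, and then query the $k$ outputs exactly. This takes at most $k\mathcal E/s+k\le c_0p$ exact queries. After orthogonalizing and padding, we may assume that they are $r$ orthonormal vectors $w_t$.

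We use the standard Gaussian bounds [Davidson and Szarek (2001)]. Each of the inequalities $s_{\max}\le\sqrt p+\sqrt k+v$ and $s_{\min}\ge\sqrt p-\sqrt k-v$, for the singular values of a $p\times k$ standard normal matrix, fails with probability at most $e^{-v^2/2}$. Thus, outside an event of probability $2e^{-p/32}$, we have $\|G\|\le4(sp)^{1/2}$ and the least singular value of $(y_1,\dots,y_k)$ is at least $p^{1/2}/2$.

Let $V$ be the span of the targets, and let $\Pi$ project on the orthogonal complement of the $Bw_t$. If all runs succeed, then $\sum\|\Pi y_i\|^2\le kp/16$. The singular value bound then gives $\|\Pi\,\Pi_V\|_2^2\le k/4$. Hence

$$P\Big[\|G\|\le4(sp)^{1/2},\ \sum_{t=1}^r\|\Pi_VBw_t\|^2\ge k/2\Big]\ge\tfrac12\,32^{-k}.\tag{2.5}$$

Now run the same construction with a fixed value in place of $a$. Conditionally on $G$, the targets and the randomization, Lemma 3 applies whenever $\|G\|\le4(sp)^{1/2}$. Summing over the possible values of $a$, we find that the left side of (2.5) is at most $2e^{H-kp/32}$. So $kp/32\le H+5k$. This is impossible, since $kp/128\ge H$ and $p>256$. □

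REMARK 1. The $k$ runs may gather of order $k\mathcal E$ nats of information about $B$, far more than $kp$. A direct comparison with pure noise would therefore give nothing. The coupling in Lemma 3 keeps the vectors $u_t$ common to both sequences, and its price (2.3) is only of order $kp$.

## 3. Some lemmas.

In this section $L\ge4$, and

$$R=e^L,\qquad\delta=1/\sinh(L-1).$$

Thus $\delta\le1/8$ and $c\le\delta R\le C$. Our procedure will store an orthogonal gain $A$ for which $AB$ has no eigenvalue in a short arc around $-1$. The next lemma shows that this takes few bits. For the unitary group, the order $\exp(-c\delta^2p^2)$ of the probability of such a gap is classical [Widom (1971)].

**LEMMA 4.** *There are a set $\mathscr A\subset O(p)$ with $\log|\mathscr A|\le C(p^2/R^2+p+L)$ and a Borel map $B_0\mapsto A(B_0)$ from $p\times p$ matrices to $\mathscr A$ with the following property. If $B$ is orthogonal and $\|B-B_0\|\le\delta/2$, then the eigenvalues $\zeta_i$ of $A(B_0)B$ satisfy*

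$$\min_i|1+\zeta_i|\ge4\delta,\qquad\sum_{i=1}^p|1+\zeta_i|^{-1}\le CpL.\tag{3.1}$$

PROOF. Write $p=2m+\iota$ with $\iota\in\{0,1\}$. A Haar matrix in $SO(p)$ has eigenvalues $e^{\pm i\phi_l}$, $0\le\phi_l\le\pi$, $l\le m$, together with 1 if $\iota=1$. By Weyl's formula, the variables $t_l=\sin^2(\phi_l/2)$ have density proportional to

$$\prod_{l<l'}(t_l-t_{l'})^2\prod_lt_l^{\iota-1/2}(1-t_l)^{-1/2}.\tag{3.2}$$

The angles form a determinantal process whose intensity on $[0,\pi]$ is at most $2m/\pi$ [Meckes (2019), Chapter 3]. Note that $|1+e^{i\phi_l}|=2(1-t_l)^{1/2}$. By Markov's inequality, the set $\mathcal T$ on which

$$\prod_l(1-t_l)^{1/2}\ge e^{-Cp},\qquad\sum_l\frac1{\max\{8\delta,\,2(1-t_l)^{1/2}\}}\le CpL$$

has probability at least $1/2$.

Put $\alpha=1-16\delta^2$. Substituting $t\mapsto\alpha t$ in (3.2) and using $(1-\alpha t_l)^{-1/2}\ge1$, we see that $\alpha\mathcal T$ has probability at least $\frac12\alpha^{p^2}e^{-Cp}$. Furthermore,

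$$2(1-\alpha t)^{1/2}\ge\max\{8\delta,2(1-t)^{1/2}\}.$$

So the set $\mathcal G$ of orthogonal matrices satisfying (3.1), with $8\delta$ in place of $4\delta$, has Haar measure $\pi_0\ge\exp\{-C(\delta^2p^2+p)\}$.

Take a $\delta$-net of $O(p)$ in operator norm with at most $(3/\delta)^{p^2}$ points. Let $\mathscr A$ consist of $\lfloor\pi_0^{-1}p^2\log(3/\delta)\rfloor+1$ independent Haar matrices. By the union bound, with positive probability every net point $B_1$ has some $A\in\mathscr A$ with $AB_1\in\mathcal G$. Fix such a set, and let $A(B_0)$ be a gain serving the net point $B_1$ nearest to $B_0$.

Then $\|B-B_1\|\le2\delta$. The numbers $|1+\zeta_i|$ are the singular values of $I+AB$. They differ by at most $2\delta$ from those of $I+AB_1$, and so are at least three quarters of them. □

The eigenvalues of $AB$ may still almost surround the origin, so $A$ cannot simply be used as the gain in (1.2). We combine it with a scalar filter obtained from a conformal map. This way of designing filters is known from robust control [Tannenbaum (1980)] and from semi-iterative methods [Eiermann, Niethammer and Varga (1985)]. What we need in addition is a bound on the amplification of the errors.

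Let $\rho=1-R^{-2}$ and, for $|z|<1/\rho$, define

$$w(z)=-(1-1/L)\{L+\log(1-\rho z)\},\qquad m(z)=\delta\sinh w(z).$$

Then $m(0)=-1$ and $m(1)=1$. Near the origin we may therefore write

$$\kappa(z)=\frac{1+m(z)}{1-m(z)}=\sum_{i\ge1}\kappa_iz^i,\tag{3.3}$$

with real $\kappa_i$. For $|\zeta|=1$, put $D_\zeta=(1+\zeta)-(1-\zeta)m$ and

$$g_\zeta=\frac1{(1-z)(1+\zeta\kappa)}=\frac{1-m}{(1-z)D_\zeta},\qquad h_\zeta=\frac{\kappa}{1+\zeta\kappa}=\frac{1+m}{D_\zeta}.$$

We write $[g]_t$ for the coefficient of $z^t$ in $g$.

**LEMMA 5.** *Suppose that $|\zeta|=1$ and $\sigma=|1+\zeta|\ge4\delta$. Let $T\ge R^2$ be an even integer and $\psi(z)=(2/T)\sum_{0\le i<T/2}z^i$. Then*

$$|[g_\zeta]_t|\le CLR^2e^{-t/(4R^2)},\qquad\sum_t|[g_\zeta]_t|^2\le CL^2R^3,\tag{3.4}$$

$$\sum_t|[h_\zeta]_t|^2\le\frac{CL^2}\sigma,\qquad\sum_t|[\psi h_\zeta]_t|^2\le\frac{CL^2}{\sigma R^2}.\tag{3.5}$$

PROOF. Let $r_1=1+R^{-2}/2$, $|z|\le r_1$ and $q=|1-\rho z|$. Then $R^{-2}/2\le q\le2$. Write $w=u+iv$. Since $1-\rho z$ has positive real part, $|v|\le(1-1/L)\pi/2$, and so $\cos v\ge1/L$. Also $|u+\log(Rq)|\le2$, whence

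$$c(q+R^{-2}/q)\le\delta\cosh u\le C,\qquad|m|\le\delta\cosh u\le C.\tag{3.6}$$

For real $y$ with $|y|\ge2$ we claim that

$$|\sinh w-iy|\ge\max(|y|,\cosh u)/(4L).\tag{3.7}$$

Indeed, $\sinh w=\sinh u\cos v+i\cosh u\sin v$. If $\cosh u\le3|y|/4$, the imaginary part gives (3.7). Otherwise $\cosh u\ge3/2$, so $|\sinh u|\ge\frac23\cosh u$, and the real part gives it.

Let $\zeta=e^{i\phi}$ with $|\phi|<\pi$. Then

$$|D_\zeta|=2|\cos(\phi/2)+im\sin(\phi/2)|.$$

For $\phi\neq0$, apply (3.7) with $y=\cot(\phi/2)/\delta$. This gives

$$|D_\zeta|\ge(2L)^{-1}\max\{\cos(\phi/2),\ |\sin(\phi/2)|\,\delta\cosh u\},$$

which is also true for $\phi=0$. One of $\cos(\phi/2)$ and $|\sin(\phi/2)|$ exceeds $1/2$, so (3.6) yields

$$|D_\zeta|\ge(c/L)(\sigma+q+R^{-2}/q).\tag{3.8}$$

Since $m(1)=1$, it follows that $g_\zeta$ and $h_\zeta$ are analytic on $|z|\le r_1$.

Let $\omega=\arg z\in[-\pi,\pi]$. On the circles of radii 1 and $r_1$ we have $q\ge c|\omega|$. On the larger circle $q\le5|1-z|$, so (3.8) gives

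$$|g_\zeta|\le CL/(\omega^2+R^{-2}).$$

Cauchy's estimate and Parseval's identity on that circle prove (3.4).

On the unit circle $q\le R^{-2}+|\omega|$, and hence $|\psi|\le\min\{1,2\pi/(T|\omega|)\}\le C/(R^2q)$. By (3.8),

$$|h_\zeta|\le\frac{CL}{\sigma+|\omega|},\qquad|\psi h_\zeta|\le\frac{CL}{1+R^2\sigma|\omega|}.$$

Parseval's identity now proves (3.5). □

**LEMMA 6.** *Let $\alpha_i,\chi_i\ge0$ be measurable with respect to $\mathscr F_{i+1}$, where $(\mathscr F_i)$ is a filtration. Suppose that $E(\alpha_i^2|\mathscr F_i)\le1/4$ and $E(\chi_i^2|\mathscr F_i)\le\chi^2$ for a constant $\chi\ge0$. Let $x_i\ge0$ be finite random variables such that, a.s., $x_{i+1}\le\alpha_ix_i+\chi_i$ for all large $i$. Then*

$$\limsup_{n\to\infty}n^{-1}\sum_{i=1}^nx_i\le2\chi\quad a.s.$$

PROOF. Fix integers $i_0$ and $b$. Define $x^*_{i_0}=b$ and $x^*_{i+1}=\alpha_ix^*_i+\chi_i$. This sequence is bounded in $L^2$ by Minkowski's inequality. The strong law for martingale differences gives

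$$\sum_{i=i_0}^nx^*_{i+1}\le\tfrac12\sum_{i=i_0}^nx^*_i+n\chi+o(n)\quad\text{a.s.},$$

which proves the assertion for $x^*$. Almost surely, one of these countably many sequences dominates $x_i$ for $i\ge i_0$. □

## 4. A staged procedure with a coded gain and the minimax cost under limited memory.

We first describe the procedure used for the upper bound. Fix $L\ge4$ and keep the notation of Section 3. The message is the index of a gain $A\in\mathscr A$. Let $T$ be a power of two between $C_2LR^2$ and $2C_2LR^2$. The absolute constant $C_2\ge1$ is chosen so that the first bound in (3.4) is at most $1/R$ for $t\ge T/2$.

The level is $Z_0$ until the stage length reaches $2\max(T,p)$. From then on, the stages are grouped into *cycles* of $\lceil L/2\rceil$ stages.

Suppose that the first stage of a cycle has length $n$ and inherits the level $Z$. Its first half is divided into $T$ batches of $n/(2T)$ observations. Batch $t$ is taken at the level

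$$X^{(t)}=Z-\sum_{i=1}^t\kappa_iA\bar Y^{(t-i)},\qquad t=0,\dots,T-1,\tag{4.1}$$

where $\bar Y^{(t)}$ is the mean response of batch $t$. Let $\bar X$ be the mean of these $T$ levels, and let $\hat\theta$ be the mean of the last $T/2$. The second half of the stage is run at $2\hat\theta-\bar X$, so that the level passed on is $\hat\theta$.

The other stages of the cycle are run at the inherited level $Z$, with one exception. In the second stage of cycle $l^2$, $l=1,2,\dots$, the first $2p$ observations are taken at $Z\pm l^{1/4}e_a$, where $e_1,\dots,e_p$ are the coordinate vectors. As in the Venter design, central differences give an estimate $\hat B$. The stored gain is then replaced by $A(\hat B)$. These perturbations leave the stage mean unchanged.

This is a staged procedure with $\lceil\log_2|\mathscr A|\rceil$ bits. The following two theorems together give (1.5).

**THEOREM 2.** *Assume* (1.4), *with $B$ Haar distributed and $\theta\sim N(0,I)$ independent of $B$. There is an absolute constant $c>0$ such that every staged or recursive procedure with $M$ bits satisfies*

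$$P\big[K_n\le c\,p\lambda(\log\lambda)^{-3}\log n\big]\le\tfrac12\tag{4.2}$$

*for all $n\ge n_0(p,M)$. In particular, for some orthogonal $B$ and some $\theta$, the inequality $\limsup K_n/\log n\ge c\,p\lambda(\log\lambda)^{-3}$ holds with positive probability.*

**THEOREM 3.** *For all $p\ge2$ and $M\ge0$ there is a staged procedure with $M$ bits such that, for every $B$ and $\theta$ in* (1.4),

$$\limsup K_n/\log n\le C\,p\lambda(\log\lambda)^3\quad a.s.$$

PROOF OF THEOREM 2. The last assertion follows from (4.2) by Fatou's lemma. By conditioning on the seed, we may assume that the procedure is deterministic. Since $X_t-B'Y_t=\theta-B'\varepsilon_t$, for each fixed time $\nu$ we have

$$\theta=\mu+\nu^{-1/2}\xi.\tag{4.3}$$

Here $\mu$ is a function of $B$ and the observations before time $\nu$, and $\xi\sim N(0,I)$ is independent of these.

Let $\lambda_0$ be a large absolute constant, and suppose first that $\lambda\le\lambda_0$. Stage $j$ costs at least $2^j\|Z_{j+1}-\theta\|^2$. Apply (4.3) with $\nu=2^{j+1}$. Among balls of a given radius, the centered ball has the largest standard normal measure. So the probability that stage $j$ costs at most $c'p$ is at most $P[\|\xi\|^2\le2c'p]$, which is at most $1/4$ for a small absolute $c'$. By Markov's inequality, with probability at least $1/2$ more than half of the completed stages cost more than $c'p$. This proves (4.2) in this case.

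Now let $\lambda>\lambda_0$, so that $p$ is large and $\lambda\le p$. Put $H=2(M+p\log p)$; then $p\le H\le c_1p^2$. Choose an integer $\ell\ge2$ such that $65p2^\ell$ is smaller than the right side of (2.1) and

$$c\lambda(\log\lambda)^{-2}\le2^\ell\le\lambda.$$

Let $\Gamma=2^\ell/(128\ell)$, so that $\Gamma\ge c\lambda(\log\lambda)^{-3}$. We suppose that $P[K_n\le\Gamma p\log n]>1/2$ and construct an inverter that contradicts Theorem 1.

Group the completed stages into runs of $\ell$ consecutive stages. For large $n$ there are at least $(\log n)/\ell$ runs. When $K_n\le\Gamma p\log n$, at least half of them cost at most

$$\mathcal E_0=2\Gamma p\ell=p2^\ell/64.$$

Hence some fixed run, consisting of stages $j,\dots,j+\ell-1$, costs at most $\mathcal E_0$ with probability at least $1/4$. Let $N=2^{j+\ell}$.

We choose a time $\nu$, a level $Z$ and a message $S$ as follows. For a staged procedure, take $\nu=2^{j+1}$, $Z=Z_{j+1}$ and $S=S_{j+1}$. For a recursive procedure, take $Z=X_\nu$ and $S=S_\nu$ for a suitable fixed $\nu$ in stage $j$. In both cases we can arrange that

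$$P\Big[\sum_{t=\nu}^{N-1}\|X_t-\theta\|^2\le\mathcal E_0,\ \ \nu\|Z-\theta\|^2\le4\mathcal E_0\Big]\ge\frac18 .\tag{4.4}$$

In the staged case this follows from Jensen's inequality. In the recursive case, whenever the run costs at most $\mathcal E_0$, at least half of the times in stage $j$ satisfy the second condition, and we average over $\nu$. For $t\ge\nu$, the displacement $\Delta_t=X_t-Z$ is a function of $S$ and $Y_\nu,\dots,Y_{t-1}$.

Use (4.3) and put $u=\nu^{1/2}(Z-\mu)$. Then $\xi$ is independent of $(B,S,u)$, and

$$X_t-\theta=\Delta_t+\nu^{-1/2}(u-\xi).\tag{4.5}$$

Let $F$ denote the first of the two events in (4.4). It is determined by $B$, $S$, $u-\xi$ and the errors from time $\nu$ on. We have $P[\|\xi\|^2>32p]\le1/32$ and $2\mathcal E_0^{1/2}+(32p)^{1/2}\le p$. Therefore

$$P[F,\ \|u\|\le p]\ge3/32.$$

Let $\bar u$ be a point nearest to $u$ in a $(1/16)$-net of the ball of radius $p$. The net can be chosen with at most $(33p)^p$ points, so $a=(S,\bar u)$ has at most $e^H$ values. If $\|u\|\le p$, the total variation distance between $N(u,I)$ and $N(\bar u,I)$ is at most $1/32$. Consider the experiment in which $\bar u$ replaces $u$ in (4.5). In this experiment,

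$$P[F,\ \|\xi\|^2\le32p]\ge1/32.\tag{4.6}$$

The vector $y=B\xi$ is standard normal and independent of $(B,a)$. An inverter can reproduce the modified experiment from $(a,y)$. It makes the query $d_t=\Delta_t+\nu^{-1/2}\bar u$ and feeds the procedure the response

$$(Bd_t+\varepsilon_t)-\nu^{-1/2}y.$$

Its output $x$ is $\nu^{1/2}$ times the mean of the $d_t$ over stage $j+\ell-1$. On the event in (4.6),

$$\sum_{t=\nu}^{N-1}\|d_t\|^2\le2\mathcal E_0+2(N/\nu)\|\xi\|^2\le65p2^\ell,$$

$$\|Bx-y\|^2=\|x-\xi\|^2\le2\nu\mathcal E_0/N\le p/16.$$

Let the inverter stop before any query that would take its energy above $65p2^\ell$. It still succeeds with probability at least $1/32$. By the choice of $\ell$, this contradicts Theorem 1. □

PROOF OF THEOREM 3. Let $C_3$ be a large absolute constant, and suppose first that $M\ge C_3p\log p$. Take

$$R^2=\max(e^8,\,C_3p^2/M).$$

Then $R^2\le C\lambda$ and $L\le Cp$, and Lemma 4 gives $|\mathscr A|\le2^M$. It suffices to show that the procedure described above has $\limsup K_n/\log n\le CpR^2L^3$ a.s.

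In cycle $l^2$, the entries of $\hat B-B$ are normal with mean zero and variance $l^{-1/2}/2$. By the Borel–Cantelli lemma and Lemma 4, $U=AB$ a.s. satisfies (3.1) in all but finitely many cycles. The perturbations in cycle $l^2$ add exactly $2pl^{1/2}$ to the cost. Their total over the first $i$ cycles is therefore $o(i)$.

Consider a cycle $i$ in which (3.1) holds, and condition on the past. Let $n$ be the length of its first stage and put $x_i=n\|Z-\theta\|^2$. We have

$$A\bar Y^{(t)}=U(X^{(t)}-\theta)+\eta_t,$$

where the $\eta_t$ are independent $N(0,(2T/n)I)$ vectors. Solving (4.1) by formal power series gives

$$X^{(t)}-\theta=[g_U]_t(Z-\theta)-\sum_{s=0}^t[h_U]_s\,\eta_{t-s}.\tag{4.7}$$

Since $U$ is unitarily diagonalizable, Lemma 5 can be applied to each eigenvalue. By (3.1), (3.4) and (3.5), the first half of the stage costs at most

$$CLR\,x_i+\chi_i',\qquad E\chi_i'\le CpL^3T\le CpR^2L^4.\tag{4.8}$$

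Here $\chi_i'$ is a nonnegative quadratic form in the $\eta_t$. By Jensen's inequality, the second half costs at most 18 times the first. Apart from the perturbations, the remaining stages of the cycle cost at most $x_{i+1}$.

Next average (4.7) over $T/2\le t<T$. The first term of the average has norm at most $\|Z-\theta\|/R$. By the second bound in (3.5), the other term has mean square at most

$$\frac{2T}n\cdot\frac{CpL^3}{R^2}\le\frac{CpL^4}n.$$

The first stage of the next cycle has length $2^{\lceil L/2\rceil}n\le2R^{1/2}n$. Hence

$$x_{i+1}\le\tfrac12x_i+\chi_i,\qquad E\chi_i\le CpL^4R^{1/2},\tag{4.9}$$

where $\chi_i$ is again a nonnegative quadratic form in the $\eta_t$.

The second moment of such a form is at most three times the square of its mean. Set $\chi_i=\chi_i'=0$ in the cycles where (3.1) fails. Apply Lemma 6 to (4.9), and apply it with $\alpha_i=0$ to $\chi_i'$. By (4.8), the upper limit of the average cost per cycle is a.s. at most

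$$Cp(L^5R^{3/2}+R^2L^4)\le CpR^2L^4.$$

At most $1+C(\log n)/L$ cycles begin by time $n$. This proves the theorem in the first case.

If $M<C_3p\log p$, then $\lambda(\log\lambda)^3\ge cp$. So it is enough to obtain the coefficient $Cp^2$ with no message at all. Stay at $Z_0$ until the stage length $n$ is at least $4p$. In each later stage, take $2p$ observations at $Z\pm be_a$ and the rest of the first half at $Z$. Form $\hat B$ by central differences, let $\bar Y$ be the mean response of the first half, and put

$$\hat\theta=Z-\hat B'\bar Y.$$

Run the second half at $2\hat\theta-Z$. With $x_j=2^j\|Z_j-\theta\|^2$, and $\bar\varepsilon$ the mean error of the first half,

$$x_{j+1}\le4\|\hat B-B\|^2x_j+4n\|\hat B\|^2\|\bar\varepsilon\|^2 .$$

The matrix $\hat B-B$ is distributed as $W/(b\sqrt2)$. If $b^2$ is a large absolute multiple of $p$, Lemma 6 applies with $\chi=Cp$. Stage $j$ costs at most $2pb^2+C(x_j+x_{j+1})$, and the result follows. □

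REMARK 2. Theorem 2 remains true if the initial message is written by someone who knows $B$, because (4.3) is conditional on $B$ and the advice in Theorem 1 is arbitrary. The obstacle is thus the storage of the Jacobian, and no improvement in its estimation can remove it. The lower bound also applies to every class of models containing (1.4), in particular to the class treated by Wei (1987).

REMARK 3. Theorem 3 is proved only for the model (1.4) and for staged procedures. It uses working storage within stages, and it makes no claim about computing time, since $\mathscr A$ is obtained by random choice. The two sides of (1.5) differ by a factor of order $(\log\lambda)^6$, and the exact power of $\log\lambda$ remains open.

## REFERENCES

AARONSON, S. (2005). Limitations of quantum advice and one-way communication. *Theory Comput.* **1** 1–28.

CHUNG, K.-M., GUO, S., LIU, Q. and QIAN, L. (2020). Tight quantum time-space tradeoffs for function inversion. In *Proc. 61st IEEE Symp. on Foundations of Computer Science*.

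DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

DEREZIŃSKI, M., EPPERLY, E. N. and MEYER, R. A. (2026). The matrix-vector complexity of $Ax=b$. Preprint.

EIERMANN, M., NIETHAMMER, W. and VARGA, R. S. (1985). A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* **47** 505–533.

GOHBERG, I. C. and KREIN, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., Providence, R.I.

HELLMAN, M. E. (1980). A cryptanalytic time-memory trade-off. *IEEE Trans. Inform. Theory* **26** 401–406.

LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

MARSDEN, A., SHARAN, V., SIDFORD, A. and VALIANT, G. (2022). Efficient convex optimization requires superlinear memory. In *Proc. 35th Conf. on Learning Theory*.

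MECKES, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press.

MENART, M., NIKOLOV, A. and SHAMIR, O. (2026). Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.

NACHTIGAL, N. M., REDDY, S. C. and TREFETHEN, L. N. (1992). How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.* **13** 778–795.

NEVELSON, M. B. and HASMINSKII, R. Z. (1973). An adaptive Robbins–Monro procedure. *Automat. Remote Control* **34** 1594–1607.

POLYAK, B. T. and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

SHARAN, V., SIDFORD, A. and VALIANT, G. (2019). Memory-sample tradeoffs for linear regression with small error. In *Proc. 51st ACM Symp. on Theory of Computing*.

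TANNENBAUM, A. (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Internat. J. Control* **32** 1–16.

VENTER, J. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38** 181–190.

WEI, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* **15** 1115–1130.

WIDOM, H. (1971). The strong Szegő limit theorem for circular arcs. *Indiana Univ. Math. J.* **21** 277–283.

YAO, A. C.-C. (1990). Coherent functions and program checkers. In *Proc. 22nd ACM Symp. on Theory of Computing* 84–94.

YU, J. and BLANCHARD, M. (2026). Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
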